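\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}{\mathbb{B}}
\newcommand{\szm}{\operatorname{sim}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Circ}{\textsc{Circuits}}
\newcommand{\ve}{\varepsilon}

\title{The Computational Price of Similarity Feedback\\ in Online Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
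In the mistake bound model, predicting whether two patterns share a class is known to
cost about as many mistakes as predicting the classes themselves. The reduction that
proves this takes exponential time, and we ask whether it can be made efficient.
We first determine the cost of using a class predictor as a black box. With $K$ classes
and mistake bound $M$, the best product of similarity mistakes and calls per trial is
$(2K-2)^M$, up to a factor $\cO(M\log K)$. We then drop the black-box restriction.
We construct a two-class problem that is learnable in polynomial time from class labels,
while its similarity problem is exactly as hard as learning all polynomial-size circuits.
Thus no efficient reduction exists if one-way functions do. The construction splits every
circuit into two disjoint, efficiently learnable halves. It rests on a binary code of
exponential length that can be list decoded in polynomial time from any polynomially
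large set of its positions. Finally, we show that the separation survives when the class
predictor must also tolerate adversarial label noise.
\end{abstract}

\section{Introduction}

Feedback on pairs is often easier to collect than class labels. A user can tell whether
two records describe the same customer, or whether two accounts belong to the same
community, without naming the customer or the community. Most learning algorithms,
however, are designed for class labels. It is therefore useful to know whether a good
classifier can always be turned into a good predictor of similarity.

Gentile, Herbster and Pasteris~\cite{GHP13} showed that it can, if only mistakes are
counted. From an online algorithm with $M$ mistakes on a $K$-class problem, they build
one with at most $5M\log_2K$ mistakes on the associated similarity problem. They also give
an efficient reduction in the opposite direction. The first reduction is not efficient,
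because it guesses the missing class labels in all possible ways and runs a copy of the
classifier on each guess. They therefore set it aside and design fast algorithms for
graphs directly. This leaves a basic question. Is the exponential time a defect of that
reduction, or can a problem be easy to learn from class labels and hard to learn from
similarity labels? The sharpest case is that of two classes, where a similarity label is
the XOR of two class labels and so withholds a single bit.

\medskip
\noindent{\bf Our results. }
We study the question in two models. In the first, the classifier is a black box. We give
a reduction that trades calls to the classifier against mistakes, and prove that their
product cannot be less than about $(2K-2)^M$. At one end of the trade-off, the factor
$5\log_2K$ of~\cite{GHP13} improves to $(1+o(1))\log_2K$ as $K$ grows, and we show that the
leading constant $1$ is optimal.

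In the second model, the similarity algorithm may be designed in any way. Here we prove
our main result, which needs no complexity assumption. Every Boolean function on $k$ bits
with a $\lambda$-bit description can be split into two disjoint halves that are learnable
in polynomial time with $7k\lambda$ mistakes. The original function is recovered by asking
whether the two halves agree. Consequently, efficient class prediction implies efficient
similarity prediction {\em if and only if} all polynomial-size circuits are efficiently
learnable. The same equivalence holds for the closure of efficient learnability under
union, intersection or XOR. If one-way functions exist, there is an efficiently learnable
two-class problem on which no polynomial-time similarity algorithm beats random guessing.

Our classifier uses Gaussian elimination, so one may suspect that the separation is due
to its fragility. We show that it is not. A second construction has the same properties
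and a classifier with $(2+\ve)\nu+\poly(k,\lambda)$ expected mistakes on sequences with
$\nu$ corrupted labels.

\medskip
\noindent{\bf Related work. }
Later papers on online similarity prediction give efficient algorithms for particular
kinds of side information, or for none~\cite{PVGH18,HPT20,LMHT21}. We know of no earlier
lower bound on the running time of the general reduction. The \#P-hardness result
of~\cite{GHP13} concerns the exact computation of one particular predictor.

When time is ignored, mistake bounds behave well under Boolean combinations of
concepts~\cite{ABMS20,GGKM21}. Voting over copies of a learner that have been fed guessed
labels is a standard method~\cite{LW94,AL99,GHP13}, and our upper bound refines it. For
efficient PAC learning, closure under union is known when one of the two classes is
learnable from one-sided examples~\cite{KLV94}.

Some conditional separations can be read off existing work. With multiclass linear
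separators, comparison to a fixed pattern tests membership in an intersection of $K-1$
halfspaces, and these are hard to learn under lattice assumptions when $K$ is polynomially
large~\cite{KS09}. For two classes, one may assume the security of a candidate weak
pseudorandom function that happens to be the XOR of two learnable
functions~\cite{BFKL93,BIPSW18}. Our result replaces such specific conjectures by an
unconditional equivalence.

Planting information about a secret key in a concept is a familiar way to separate
learning models~\cite{Blum94,DGR99,Ser00,Fel09}. The difficulty here is that the key must
be recoverable from {\em any} examples the adversary chooses, each of which carries one
bit. This is list decoding from an extreme number of erasures, for which linear codes are
known to be inadequate~\cite{Gur03,BDT20}. We borrow the plan of confining the message to
a subspace and then pruning with a subspace-evasive set~\cite{PR04,GW13,DL12}. In the noisy
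case we turn agreement with a halfspace into a low-degree moment by means of sandwiching
polynomials~\cite{DGJSV10}, as is done in testable learning~\cite{GKK23}.

We begin with the black-box model, since its lower bound introduces the device used in
the rest of the paper. All proofs are in the appendix.

\section{Black-box reductions from similarity to class prediction}\label{s:bb}

\noindent{\bf Preliminaries. }
We follow the model of~\cite{GHP13}. A {\em concept} is a map $f$ from a pattern set $\cX$
to the labels $\cY=\{0,\ldots,K-1\}$, where $K\ge2$. We write $[P]$ for the indicator of a
predicate $P$, and set $\szm(y',y'')=[y'\ne y'']$. In a trial of {\em class prediction},
the algorithm receives a pattern $x$, predicts, and then sees $f(x)$. In a trial of
{\em similarity prediction}, it receives a pair $(x',x'')$, predicts, and then sees
$\szm(f(x'),f(x''))$. Such sequences are called {\em consistent} with $f$.

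A deterministic class algorithm $A$ maps a {\em history} $H$, that is, a finite sequence
of labeled patterns, to a function $A(H):\cX\to\cY$. Its largest number of mistakes on a
sequence consistent with $f$ is denoted $\mb_A(f)$. A {\em black-box reduction} is a
similarity algorithm, possibly randomized and with unlimited computing power, that knows
$K$ and a bound $M\ge\mb_A(f)$. It accesses $A$ only through {\em calls}, in which it
submits a history $H$ and a pattern $x$ and receives $A(H)(x)$. Throughout, let
\[
Q=2(K-1),\qquad \beta=\frac1{\log_2(2Q)},\qquad
c_K=\frac{\log_2(Q/\beta)}{\log_2\frac{2}{1+\beta}}~.
\]
Then $c_2<4.82$ and $c_K=\log_2K+\log_2\log_2K+\cO(1)$.

\begin{theorem}\label{t:upper}
For all integers $0\le j\le M$ there is a deterministic black-box reduction that makes at
most $2Q^j$ calls per trial and at most $Q^{M-j}(c_Kj+2)$ mistakes, on every sequence
consistent with a concept $f$ such that $\mb_A(f)\le M$. For $j=M$ it makes at most $c_KM$
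mistakes.
\end{theorem}

The reduction guesses only which pattern of a pair the classifier got wrong, and the
correct label of that pattern. This leaves $Q$ possibilities per mistake. The next theorem
shows that all of them have to be tried.

\begin{theorem}\label{t:lower}
Let $K\ge2$ and $M\ge1$.
\begin{enumerate}
\item There are a set of concepts and a class algorithm with at most $M$ mistakes on each
of them, such that every deterministic similarity algorithm can be forced to make
$M\lceil\log_2K\rceil$ mistakes on one of them.
\item Suppose a black-box reduction for $\cX=\{1,\ldots,Q^M\}\times\{0,1\}$ makes at most
$B\ge1$ calls per trial. Then there are $A$ and $f$ with $\mb_A(f)\le M$, and a sequence
consistent with $f$, on which its expected number of mistakes is at least
$\frac14\lfloor Q^M/(2B)\rfloor$.
\end{enumerate}
\end{theorem}

Both parts use the following device. Each {\em address} $r$ has two patterns, $(r,0)$ and
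$(r,1)$. Given a bit $g(r)$ and a symbol $L(r)\in\{0,1\}\times\{1,\ldots,K-1\}$ for each
address, define
\begin{equation}\label{e:device}
f(r,b)=\begin{cases}\ell&\text{if $g(r)=1$ and $L(r)=(b,\ell)$},\\
0&\text{otherwise.}\end{cases}
\end{equation}
Then $\szm(f(r,0),f(r,1))=g(r)$, so this similarity label says nothing about $L$. In
contrast, a classifier that predicts $0$ by default learns one symbol of $L$ from each
mistake. For Part 2 we let $A$ disclose $f$ once it has been shown $M$ correct symbols.
This is possible only because $A$ is an oracle. In the next section we achieve the same
effect with a polynomial-time algorithm.

\section{Efficient class and similarity prediction}\label{s:eff}

A {\em concept family} is a sequence $(\cF_n)$ of sets of concepts, where the patterns of
$\cF_n$ are bit strings of length $\poly(n)$ and each concept is computed by a circuit of
size $\poly(n)$. An algorithm is {\em polynomial-time} if it is given $n$ and always spends
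$\poly(n,t)$ time on trial $t$. A family is {\em efficiently class learnable} if some
polynomial-time, possibly randomized, class algorithm makes $\poly(n)$ expected mistakes on
every sequence consistent with a concept in $\cF_n$. {\em Efficient similarity
learnability} is defined in the same way.

From now on $K=2$, so the symbol $L(r)$ in~\eqref{e:device} is a single bit. Fix Boolean
functions $g_s:\{0,1\}^k\to\{0,1\}$, indexed by $s\in\{0,1\}^\lambda$, such that $g_s(r)$ can
be computed from $(s,r)$ in time $\poly(k,\lambda)$. We would like to choose $L=L_s$ so that
its values at any polynomially large set of addresses reveal $s$.

As a warm-up, let $L_s(r)=\langle a_r,s\rangle$ over $\F_2$, with random vectors $a_r$ and
$\lambda\ge k$. The adversary can fix a subspace of dimension $k/2$ and use only those $r$ for
which $a_r$ is orthogonal to it. About $2^{k/2}$ addresses remain, and $2^{k/2}$ values of
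$s$ are indistinguishable on them. Two observations rescue the idea. First, the adversary
cannot hide a subspace of dimension $2k$. Second, if $s$ is mapped to a suitable curve
beforehand, then a subspace of smaller dimension contains only a few candidates, and they
are easy to find.

\subsection{Algorithm and analysis}

Let $\F$ be the field with $2^\lambda$ elements, and regard $s$ as an element of $\F$. Set
\[
D=2k,\qquad m=D\lambda,\qquad N_0=3m,\qquad c(s)=(s,s^2,\ldots,s^D)\in\F^D~.
\]
We identify $\F^D$, $\F_2^m$ and $\F_{2^m}$ as vector spaces over $\F_2$, and pad addresses
with zeros so that they lie in $\F_{2^m}$. A {\em key} $\kappa$ is a polynomial over
$\F_{2^m}$ of degree less than $N_0$, written as a string of $3m^2$ bits. Our code is
\[
L_{\kappa,s}(r)=\langle\kappa(r),c(s)\rangle\in\F_2~.
\]

\begin{lemma}\label{l:code}
There are a set of {\em good} keys, containing all but a $2^{-k}$ fraction of the keys, and
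a deterministic $\poly(k,\lambda)$-time decoder with the following property. Given a good key
$\kappa$ and the pairs $(r,L_{\kappa,s}(r))$ for any $N_0$ distinct addresses $r$, it outputs
a list of at most $2k$ strings that contains $s$.
\end{lemma}

The key is not secret. We write it into the patterns, so that the classifier needs no
advice. Patterns are triples $(\kappa',r,b)$, and the concepts are
\begin{equation}\label{e:concept}
f_{\kappa,s}(\kappa',r,b)=[\kappa'=\kappa]\cdot g_s(r)\cdot[L_{\kappa,s}(r)=b]~.
\end{equation}
Algorithm~\ref{a:1} memorizes positive examples until it can decode, and then runs the
Halving algorithm~\cite{Lit88} on the list.

\begin{algorithm}[t]
\caption{Class prediction for the concepts $f_{\kappa,s}$}\label{a:1}
{\bf Input:} $k$ and $\lambda$.\qquad{\bf Initialization:} $S=\emptyset$.
\begin{itemize}
\item While $|S|<N_0$: get a pattern $x$ and predict $[x\in S]$. On a mistake, add $x$ to $S$.
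\item Read $\kappa$ off any pattern in $S$. Run the decoder of Lemma~\ref{l:code} on
$\{(r,b):(\kappa,r,b)\in S\}$, and let $\mathcal L$ be its list.
\item On each later trial: get $x$ and predict the majority value of $f_{\kappa,s'}(x)$ over
$s'\in\mathcal L$. Then delete from $\mathcal L$ every $s'$ that disagrees with the label.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{t:split}
For every key $\kappa$ and all $s$ and $r$,
\begin{equation}\label{e:sim}
\szm\bigl(f_{\kappa,s}(\kappa,r,0),\,f_{\kappa,s}(\kappa,r,1)\bigr)=g_s(r)~.
\end{equation}
Algorithm~\ref{a:1} is deterministic and takes $\poly(k,\lambda)$ time per trial. If $\kappa$ is
good, it makes at most $7k\lambda$ mistakes on every sequence consistent with $f_{\kappa,s}$.
\end{theorem}

\subsection{Hardness of similarity prediction}

Theorem~\ref{t:split} makes no assumption on $g_s$ beyond efficient evaluation, so we may
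apply it to all circuits at once. Let \Circ\ be the family whose $n$-th member consists of the
Boolean functions on $\{0,1\}^n$ computed by circuits with $n$-bit descriptions. Take
$k=\lambda=n$, and let $g_s$ be the circuit described by $s$ (or $0$ if $s$ describes none).
Let $\cF^*$ be the family of the concepts~\eqref{e:concept} with good keys. By
Theorem~\ref{t:split}, $\cF^*$ is efficiently class learnable, with $7n^2$ mistakes.

\begin{theorem}\label{t:complete}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Every efficiently class learnable family is efficiently similarity learnable.
\item[(b)] The two-class family $\cF^*$ is efficiently similarity learnable.
\item[(c)] \Circ\ is efficiently class learnable.
\item[(d)] Every concept family is efficiently similarity learnable.
\end{enumerate}
\end{theorem}

Thus the similarity problem of an easy family can be as hard as any learning problem
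whatsoever. Under the most basic cryptographic assumption, all four statements fail in a
strong sense.

\begin{corollary}\label{c:owf}
If one-way functions exist, there is a two-class family with the following properties. A
deterministic polynomial-time class algorithm makes at most $7n^2$ mistakes on it. For every
polynomial-time similarity algorithm and every polynomial $T$, there is a consistent sequence
of $T(n)$ pairs on which the expected number of mistakes is at least $T(n)/2-o(1)$.
\end{corollary}

The same construction settles a closure question that does not mention similarity. By the
union of two two-class families on the same patterns we mean the family of all $f\vee f'$,
with $f$ from the first and $f'$ from the second. Intersection and XOR are defined likewise.

\begin{corollary}\label{c:closure}
The efficiently class learnable two-class families are closed under union if and only if
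\Circ\ is efficiently class learnable. The same holds for intersection and for XOR.
\end{corollary}

\begin{remark}
The argument for Corollary~\ref{c:owf} is quantitative. Take $k=\lceil\log_2^2\lambda\rceil$,
and suppose that no algorithm running in time $2^{\delta\lambda}$ can distinguish $g_s$ from a
random function with advantage $1/10$. The class mistake bound is then
$M=\cO(\lambda\log^2\lambda)$. For large $\lambda$, a similarity algorithm with time
$2^{\delta\lambda/2}=2^{\Omega(M/\log^2M)}$ per trial makes at least $2^k/3$ expected mistakes,
which is superpolynomial in $M$. So under exponential hardness the running time of
Theorem~\ref{t:upper} is nearly optimal even without the black-box restriction.

There is a reason why our key is random. For $k=\lambda$ and a good key, the matrix
$L_{\kappa,s}(r)$ has no constant submatrix with $2k+1$ rows and $6k^2$ columns. It is thus a
bipartite Ramsey graph with polylogarithmic parameters. Explicit graphs of this quality were
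found only recently~\cite{Li23}, and we do not know how to decode them.
\end{remark}

\section{The noisy case}\label{s:noise}

Suppose the classifier also tolerates corrupted labels. One might then hope to follow a
single guessed history and treat the wrong guesses as noise. Algorithm~\ref{a:1} offers no
evidence against this, since one wrong label can ruin its linear system. We now replace the
code by one that corrects errors as well as erasures.

The new code takes the sign of a real inner product $\langle\kappa(r),C(s)\rangle$, where $C$
is an ordinary list-decodable binary code. An adversary who selects addresses can cancel the
first moment of the signed vectors $\pm\kappa(r)$ in the direction $C(s)$. It cannot, however,
make all their low-degree moments in that direction look uniform. For most keys, the moments
are also too small in norm to point in many directions at once. Together these facts give a
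short list of vectors, one of which is correlated with $C(s)$.

\begin{lemma}\label{l:noisycode}
Fix $0<\ve\le1/4$. There are numbers $N_0,\Lambda=\poly(k,\lambda)$, a polynomial-time
computable code $L_{\kappa,s}(r)\in\{0,1\}$ with keys of length $\poly(k,\lambda)$, and a
deterministic decoder, with the following properties. All but a $2^{-k}$ fraction of the keys
are good. Given any key $\kappa$ and any set $Z\subseteq\{0,1\}^k\times\{0,1\}$, the decoder
outputs at most $\Lambda$ strings in time $\poly(k,\lambda,|Z|)$. If $\kappa$ is good,
$|Z|\ge N_0$, and at least $(\frac12+\ve)|Z|$ of the pairs $(r,b)\in Z$ satisfy
$b=L_{\kappa,s}(r)$, then $s$ is among these strings.
\end{lemma}

\begin{theorem}\label{t:noise}
For every fixed $\ve'>0$ there is an $\ve$ such that the concepts~\eqref{e:concept}, built from
the code of Lemma~\ref{l:noisycode}, satisfy~\eqref{e:sim} and admit a randomized
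polynomial-time class algorithm with the following guarantee. If $\kappa$ is good and a
sequence disagrees with $f_{\kappa,s}$ on $\nu$ trials, then the expected number of mistakes is
at most
\[
(2+\ve')\,\nu+\poly(k,\lambda)~.
\]
Theorem~\ref{t:complete} and Corollary~\ref{c: owf} remain true for these concepts, with this
algorithm and bound in place of Algorithm~\ref{a:1} and $7n^2$.
\end{theorem}

\begin{remark}
The degrees of the polynomials in this section depend on $\ve$. The factor $2$ cannot be
lowered for concepts of the form~\eqref{e:concept} when $g_s$ is pseudorandom. To see this,
present $T$ patterns $(\kappa,r,b)$ with distinct $r$ and uniform $b$, labeled by $g_s(r)$. Then
$\E[\nu]=T/4+o(1)$, while a polynomial-time algorithm makes $T/2-o(1)$ expected mistakes. We do
not know whether an efficient classifier with vanishing regret always yields an efficient
similarity algorithm. Our hard sequences also pair each pattern with a chosen partner, as the
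online model allows. They say nothing about pairs of independently drawn patterns.
\end{remark}

\appendix
\section{Proofs}

\subsection{Missing proofs from Section~\ref{s:bb}}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Call a history {\em sound} if it is consistent with $f$ and $A$, when run on it, errs on every
example. A sound history has length at most $M$, and the empty history is sound. On a pair
$(x',x'')$, a history $H$ {\em predicts} $\szm(A(H)(x'),A(H)(x''))$, which costs two calls. If
this prediction is wrong, the {\em children} of $H$ are the $Q$ histories obtained by appending
one example $(x,y)$ with $x\in\{x',x''\}$ and $y\ne A(H)(x)$. In that case $A(H)$ differs from
$f$ on $x'$ or on $x''$. So if $H$ is sound, one of its children is sound.

For a history $H$ of length $M-j$, the procedure {\sc Vote}$(H)$ maintains a pool of weighted
histories, initially $H$ alone with weight $1$, and predicts by weighted majority. When it errs,
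it removes each history that predicted wrongly. If a removed history has weight $w$ and length
less than $M$, its children enter the pool with weight $\beta w/Q$ each. The procedure returns
when the pool is empty or when it has made more than $c_Kj$ mistakes.

The sum of $Q^{|H|-|H'|}$ over the histories $H'$ in the pool starts at $1$ and never increases.
Each term is at least $Q^{-j}$, so the pool has at most $Q^j$ members. Each mistake multiplies
the total weight by at most $(1+\beta)/2$. If $H$ is sound, the pool always contains a sound
history, since a sound history that predicts wrongly has a sound child and hence has length less
than $M$. That history has weight at least $(\beta/Q)^j$. After $T$ mistakes we therefore have
\[
\Bigl(\frac{1+\beta}2\Bigr)^T\ge\Bigl(\frac\beta Q\Bigr)^j,
\qquad\text{that is,}\qquad T\le c_Kj~.
\]
Thus {\sc Vote}$(H)$ never returns when $H$ is sound. This proves the case $j=M$.

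For general $j$, define {\sc Explore}$(H)$ as follows. If $|H|=M-j$, run {\sc Vote}$(H)$.
Otherwise predict with $H$ until the first mistake, and then run {\sc Explore} on each child in
turn. By backward induction on $|H|$, {\sc Explore}$(H)$ never returns when $H$ is sound. The
reduction runs {\sc Explore} on the empty history. Its recursion tree has at most $Q^{M-j}$
leaves, each responsible for at most $c_Kj+1$ mistakes, and fewer than $Q^{M-j}$ internal nodes,
each responsible for at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
{\em Part 1.} Let $a=\lceil\log_2K\rceil$. Since $2^a\le Q$, we can assign a distinct symbol
$\sigma(u)\in\{0,1\}\times\{1,\ldots,K-1\}$ to each $u\in\{0,1\}^a$. The addresses are the pairs
$(i,p)$ with $1\le i\le M$ and $1\le p\le a$. For each choice of $u_1,\ldots,u_M\in\{0,1\}^a$,
take the concept~\eqref{e:device} with $g(i,p)=u_i(p)$ and $L(i,p)=\sigma(u_i)$. The class
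algorithm predicts $0$ in block $i$ until its first mistake there. That mistake reveals
$\sigma(u_i)$, and hence the whole block. On the other hand, the $Ma$ pairs $((r,0),(r,1))$ take
all $2^{Ma}$ combinations of similarity labels, so an adversary can contradict each of $Ma$
predictions.

{\em Part 2.} Let $N=\lfloor Q^M/(2B)\rfloor$. Draw all bits $g(r)$ and symbols $L(r)$
independently and uniformly, and define $f$ by~\eqref{e:device}. Let $A_0(H)(x)$ be the label of
the first occurrence of $x$ in $H$, or $0$ if there is none. Call $H$ {\em revealing} if it is
consistent with $f$ and contains at least $M$ distinct patterns with nonzero labels. Put
$A(H)=f$ if $H$ is revealing, and $A(H)=A_0(H)$ otherwise. On a consistent sequence, every mistake
of $A$ adds a new pattern with a nonzero label, so $\mb_A(f)\le M$.

Fix $g$ and a history $H$. If $H$ is revealing, its patterns with nonzero labels have distinct
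addresses, and each of them prescribes the symbol at its address. Hence $H$ is revealing with
probability at most $Q^{-M}$ over $L$.

Present the pairs $((r,0),(r,1))$ for $r=1,\ldots,N$, and first answer all calls by $A_0$. This
run depends only on $g$ and the reduction's coins. Each label is a fresh fair bit, so the number
$X$ of mistakes has $\E[X]=N/2$. Given $g$ and the coins, the probability that one of the at most
$BN$ submitted histories is revealing is at most $BNQ^{-M}\le1/2$. If none is, the run with $A$ is
identical. The expected number of mistakes with $A$ is therefore at least $\E[X]/2=N/4$, and some
fixed $g$ and $L$ attain this value.
\end{proof}

\subsection{Missing proofs from Section~\ref{s:eff}}

We use two classical facts. The field $\F_{2^a}$ can be constructed in deterministic time
$\poly(a)$~\cite{Sho90}. The roots in $\F_{2^a}$ of a nonzero polynomial of degree at most $D$ can
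be found in deterministic time $\poly(a,D)$~\cite{Ber70}.

\begin{proof}[Proof of Lemma~\ref{l:code}]
Call $\kappa$ good if, for every set $R$ of $N_0$ addresses, the space
\[
U_R=\{u\in\F_2^m:\langle\kappa(r),u\rangle=0\text{ for all }r\in R\}
\]
has dimension less than $D$. For a uniform key, the vectors $\kappa(r)$ with $r\in R$ are
independent and uniform. So a fixed subspace of dimension $D$ lies in $U_R$ with probability
$2^{-DN_0}$. There are at most $2^{mD}$ such subspaces and at most $2^{kN_0}$ sets $R$. The key
therefore fails to be good with probability at most
\[
2^{kN_0+mD-DN_0}=2^{3km+2km-6km}=2^{-km}\le2^{-k}~.
\]

Now let $\kappa$ be good and let $R$ be the given set of addresses. The decoder solves the linear
system $\langle\kappa(r),u\rangle=L_{\kappa,s}(r)$, $r\in R$, over $\F_2$. It obtains a solution
$u_0$ and a basis $u_1,\ldots,u_e$ of $U_R$, where $e<D$. It then regards these vectors as
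elements of $\F^D$. Since $e<D$, Gaussian elimination over $\F$ gives a nonzero $w\in\F^D$ with
$w\cdot u_i=0$ for $1\le i\le e$, the dot product being over $\F$.

The vector $c(s)$ solves the system, so $c(s)-u_0$ is a sum of some of $u_1,\ldots,u_e$. Hence
$w\cdot c(s)=w\cdot u_0$, which says that $s$ is a root of
\[
\sum_{i=1}^Dw_iX^i-w\cdot u_0~.
\]
This polynomial is nonconstant and has degree at most $D=2k$. The decoder outputs its roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:split}]
If $g_s(r)=0$, both patterns in~\eqref{e:sim} have label $0$. If $g_s(r)=1$, exactly one has
label $1$. This proves~\eqref{e:sim}.

On a consistent sequence, each mistake in the first phase is made on a positive pattern that is
not yet in $S$. Positive patterns have the form $(\kappa,r,L_{\kappa,s}(r))$, so distinct ones have
distinct addresses. If the phase ends, it does so after $N_0=6k\lambda$ mistakes, and then
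$s\in\mathcal L$ by Lemma~\ref{l:code}. Each later mistake at least halves $\mathcal L$, and $s$ is
never deleted. So there are at most $\log_2(2k)\le k$ further mistakes. Every step takes
polynomial time. (On inconsistent input, the algorithm predicts $0$ forever once decoding fails
or the list becomes empty.)
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:complete}]
Clearly (d) implies (a), and (a) implies (b) by Theorem~\ref{t:split}.

To see that (b) implies (c), let $A'$ be an efficient similarity algorithm for $\cF^*$. We learn an
unknown circuit $g_s$ as follows. Draw a uniform key $\kappa$. If an input $r$ has been seen before,
repeat its label. Otherwise pass the pair $((\kappa,r,0),(\kappa,r,1))$ to $A'$, output its
prediction, and hand it the label $g_s(r)$. By~\eqref{e:sim}, the sequence seen by $A'$ is
consistent with $f_{\kappa,s}$, although we never evaluate that concept. If $\kappa$ is good, the
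expected number of mistakes is $\poly(n)$. Otherwise there are at most $2^n$ mistakes, and this case
has probability at most $2^{-n}$.

Finally, (c) implies (d). For any concept family, the functions
$(x',x'')\mapsto\szm(f(x'),f(x''))$ have polynomial-size circuits. After padding with unused inputs,
they belong to the $p(n)$-th member of \Circ, for a polynomial $p$ that depends only on the family.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:owf}]
If one-way functions exist, there are pseudorandom functions $g_s:\{0,1\}^n\to\{0,1\}$ with
$s\in\{0,1\}^n$~\cite{GGM86,HILL99}. That is, $g_s(r)$ is computable in polynomial time, and a
polynomial-time oracle algorithm can distinguish $g_s$, for uniform $s$, from a random function only
with advantage $n^{-\omega(1)}$. Take the concepts~\eqref{e:concept} for these $g_s$, with good keys.
The class algorithm is given by Theorem~\ref{t:split}.

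Given a similarity algorithm, consider the following test. It draws a uniform key $\kappa$ and runs
the algorithm on the pairs $((\kappa,r,0),(\kappa,r,1))$ for the first $T(n)$ addresses, labeling
them by its oracle. It then picks one trial uniformly and accepts if that trial was a mistake. With a
random oracle it accepts with probability exactly $1/2$. With $g_s$, the expected number of mistakes
is therefore at least $T(n)/2-T(n)n^{-\omega(1)}$. Keys that are not good contribute at most
$T(n)2^{-n}$ to this expectation. So some $s$ and some good $\kappa$ give $T(n)/2-o(1)$, and
by~\eqref{e:sim} the sequence is consistent with $f_{\kappa,s}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:closure}]
If \Circ\ is efficiently class learnable then, by padding, so is every two-class family. Conversely,
for $b\in\{0,1\}$ let $\cF^b$ consist of the functions
$f^b_{\kappa,s}(\kappa',r)=f_{\kappa,s}(\kappa',r,b)$ with $f_{\kappa,s}\in\cF^*$.
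Algorithm~\ref{a:1} learns each $\cF^b$ efficiently, and
\[
(f^0_{\kappa,s}\vee f^1_{\kappa,s})(\kappa,r)=(f^0_{\kappa,s}\oplus f^1_{\kappa,s})(\kappa,r)=g_s(r)~.
\]
An efficient algorithm for the union or the XOR of $\cF^0$ and $\cF^1$ thus learns \Circ, by
attaching a random key as in the proof of Theorem~\ref{t:complete}. For intersection, complement all
the functions.
\end{proof}

\subsection{Ancillary results and missing proofs from Section~\ref{s:noise}}

For $x\in\{-1,1\}^m$ and $I\subseteq\{1,\ldots,m\}$, write $x^I=\prod_{i\in I}x_i$. Expectations and
norms of polynomials refer to uniform $x$, and $\|\cdot\|$ is the Euclidean norm of a vector. We use
three published results.
\begin{enumerate}
\item[(R1)] If $p$ has degree at most $d$, then $\|p\|_q\le(q-1)^{d/2}\|p\|_2$ for $q\ge2$, and
$\|p\|_2\le e^d\|p\|_1$ \cite[Theorems 9.21 and 9.22]{OD14}.
\item[(R2)] For every $\eta>0$ there is a $d$ with the following property. For every $m$ and every
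halfspace $h:\{-1,1\}^m\to\{0,1\}$, some polynomial $p$ of degree at most $d$ satisfies $p\ge h$ on
$\{-1,1\}^m$ and $\E[p]\le\E[h]+\eta$ \cite{DGJSV10}.
\item[(R3)] For all $\lambda$ and $\delta>0$ there is a code $C:\{0,1\}^\lambda\to\{-1,1\}^m$, with
$\lambda\le m\le\poly(\lambda/\delta)$, for which deterministic time $\poly(\lambda/\delta)$ suffices
to encode, and to list all $s$ such that $C(s)$ agrees with a given word in at least
$(\frac12+\delta)m$ places \cite{GS00,STV01}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{l:noisycode}]
Let $d\ge1$ be given by (R2) for $\eta=\ve/4$, and set
\[
\gamma=\frac{\ve}{2de^d},\qquad\Gamma=6(k+1)^{d/2},\qquad\rho=\frac{\gamma}{2\Gamma}~.
\]
Let $C$ be given by (R3) for $\delta=\rho^2/8$. By padding $s$ with zeros we may assume
$m\ge\max\{k,2d,4/\ve^2\}$. Since $\rho$ does not depend on $m$, we have $m=\poly(k,\lambda)$. Put
$u=2m^d$ and $N_0=4m^{2d}$. A key is a polynomial over $\F_{2^m}$ of degree less than $u$, whose
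values we read as vectors in $\{-1,1\}^m$. With the inner product now over $\R$, define
\[
L_{\kappa,s}(r)=\bigl[\langle\kappa(r),C(s)\rangle\ge0\bigr]~.
\]

{\em The decoder.} Associate with $(r,b)\in Z$ the vector $z=(2b-1)\kappa(r)$, and let $\widehat\E$
denote the average over $Z$. For $1\le l\le d$, let $T_l$ be the vector with entries
$T_l(I)=\widehat\E[z^I]$, where $|I|=l$. For each $J$ with $|J|=l-1$, define $v_J\in\R^m$ by
$v_J(i)=T_l(J\cup\{i\})$ for $i\notin J$, and $v_J(i)=0$ for $i\in J$. As $\theta$ ranges over $\R$,
the word $(\sgn(v_J(i)-\theta))_i$ takes at most $m+1$ values, where $\sgn(0)=1$. The decoder applies
(R3) to all these words and their negations, for all $l$ and $J$, and outputs the union of the lists.
Its running time and list size are as claimed.

{\em For a good key the moments are small.} Identify a vector in $\R^{\binom ml}$ with the homogeneous
multilinear polynomial of degree $l$ that has those coefficients. Fix a $\frac12$-net $\cN_l$ of the
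unit sphere of this space, with $|\cN_l|\le5^{m^d}$. Call an address $r$ {\em heavy} for $p\in\cN_l$
if $|p(\kappa(r))|>2(k+1)^{d/2}$. Call $\kappa$ good if every $p$ in every $\cN_l$ has fewer than $u$
heavy addresses.

By (R1) with $q=k+2$ and Markov's inequality, a given address is heavy for a given $p$ with probability
at most $2^{-(k+2)}$. The values of a uniform key at any $u$ addresses are independent. So the key
fails to be good with probability at most
\[
d\,5^{m^d}\binom{2^k}{u}2^{-(k+2)u}\le d\,(5/16)^{m^d}\le2^{-m^d}\le2^{-k},
\]
where we used $d\le m^d\le(8/5)^{m^d}$.

Now let $\kappa$ be good and $|Z|\ge N_0$. For $p\in\cN_l$ we have
$|p(z)|=|p(\kappa(r))|\le m^{d/2}$, and each address occurs at most twice in $Z$. Thus
\[
\langle p,T_l\rangle=\widehat\E[p(z)]\le2(k+1)^{d/2}+\frac{2u\,m^{d/2}}{N_0}\le2(k+1)^{d/2}+1~.
\]
Since $\cN_l$ is a $\frac12$-net,
\begin{equation}\label{e:small}
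\|T_l\|\le2\max_{p\in\cN_l}\langle p,T_l\rangle\le\Gamma~.
\end{equation}

{\em One moment is correlated with the codeword.} Let $s$ be as in the lemma and put $c=C(s)$. If
$b=L_{\kappa,s}(r)$ then $\langle z,c\rangle\ge0$. Let $h(x)=[\sum_ix_i\ge0]$, so that
$\E[h]\le\frac12+\frac1{2\sqrt m}\le\frac12+\frac\ve4$. Take $p\ge h$ from (R2), and average it over
all permutations of the coordinates. On $\{-1,1\}^m$ we can then write
\[
p(x)=\alpha_0+\sum_{l=1}^d\alpha_l\binom ml^{-1/2}\sum_{|I|=l}x^I,
\qquad\alpha_0=\E[p]\le\tfrac12+\tfrac\ve2~.
\]
Since $p\ge0$, (R1) gives $|\alpha_l|\le\|p\|_2\le e^d\alpha_0\le e^d$. Evaluating $p$ at the
coordinatewise product $z\circ c$ gives
\[
\tfrac12+\ve\le\widehat\E[h(z\circ c)]\le\widehat\E[p(z\circ c)]
=\alpha_0+\sum_{l=1}^d\alpha_l\binom ml^{-1/2}\sum_{|I|=l}T_l(I)\,c^I~.
\]
Hence, for some $l$,
\begin{equation}\label{e:large}
\Bigl|\sum_{|I|=l}T_l(I)\,c^I\Bigr|\ge\gamma\binom ml^{1/2}.
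\end{equation}

{\em One vector $v_J$ is correlated with the codeword.} Fix this $l$, and let $J$ range over the sets
of size $l-1$. Each $I$ of size $l$ can be written as $J\cup\{i\}$ in $l$ ways. So
\[
\sum_Jc^J\langle v_J,c\rangle=l\sum_{|I|=l}T_l(I)\,c^I,
\qquad\sum_J\|v_J\|^2=l\,\|T_l\|^2\le l\,\Gamma^2,
\]
the last step by~\eqref{e:small}. By~\eqref{e:large} and the Cauchy--Schwarz inequality,
\[
\sum_J\langle v_J,c\rangle^2\ge l^2\gamma^2\binom ml\Big/\binom m{l-1}
=l\gamma^2(m-l+1)\ge l\gamma^2m/2~.
\]
Comparing the two sums, some nonzero $v_J$ has $|\langle v_J,c\rangle|\ge\rho\sqrt m\,\|v_J\|$.

{\em Rounding.} Let $v$ be the multiple of $v_J$ with $\|v\|^2=m$ and $\langle v,c\rangle\ge\rho m$.
Let $\tau=2/\rho$, and let $\bar v$ be $v$ with its entries clipped to $[-\tau,\tau]$. Then
$\sum_i|v_i-\bar v_i|\le\|v\|^2/\tau=\rho m/2$, so $\langle\bar v,c\rangle\ge\rho m/2$. If $\theta$ is
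uniform in $[-\tau,\tau]$, the expectation of $\sgn(v_i-\theta)$ is $\bar v_i/\tau$. So some $\theta$,
different from all the $v_i$, satisfies
\[
\sum_i\sgn(v_i-\theta)\,c_i\ge\frac{\rho m}{2\tau}=\frac{\rho^2m}4~.
\]
This word agrees with $C(s)$ in at least $(\frac12+\delta)m$ places, and it is one of the words that the
decoder tries. Hence $s$ is in the list.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:noise}]
The proof of~\eqref{e:sim} does not depend on the code. We first describe a {\em memory predictor}. It
keeps a set $S$ of patterns, initially empty, and predicts $[x\in S]$. On a mistake it adds $x$ to $S$
if the label is $1$, and removes $x$ otherwise. After its $i$-th mistake we form a list $\mathcal L_i$
of at most $\Lambda$ concepts. If more than half of the patterns in $S$ carry the same key $\kappa'$, we
decode $\{(r,b):(\kappa',r,b)\in S\}$ and list $f_{\kappa',s'}$ for each string $s'$ returned. Otherwise
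the list is empty.

Let $f=f_{\kappa,s}$, and let $P$ and $P'$ count the patterns in $S$ with $f(x)=1$ and $f(x)=0$,
respectively. A mistake on a correctly labeled trial increases $P-P'$ by one, and a mistake on a
corrupted trial decreases it by one. If $\nu_i$ of the first $i$ mistakes are on corrupted trials, then
after the $i$-th mistake $P-P'=i-2\nu_i$ and $|S|\le i$. Suppose that
\begin{equation}\label{e:ready}
(1-2\ve)\,i\ge2\nu_i+N_0~.
\end{equation}
Then $P-P'\ge2\ve|S|+N_0$, so $P\ge N_0$ and $P\ge(\frac12+\ve)|S|$. All these $P$ patterns carry the key
$\kappa$ and satisfy $b=L_{\kappa,s}(r)$. By Lemma~\ref{l:noisycode}, $f\in\mathcal L_i$.

Now consider the following experts. Expert $0$ always follows the memory predictor, and has prior weight
$1/2$. For $i\ge1$ and $1\le a\le\Lambda$, expert $(i,a)$ follows the memory predictor up to and including
its $i$-th mistake. It then follows the $a$-th member of $\mathcal L_i$, or predicts $0$ if there is none.
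Its prior weight is $1/(2i(i+1)\Lambda)$. Our algorithm is Randomized Weighted Majority over these experts,
with update factor $1-\ve$. Experts that have not yet switched can be merged with expert $0$, so trial $t$
takes time $\poly(k,\lambda,t)$. By~\cite{LW94}, if an expert with prior weight $\pi$ makes at most $\mu$
mistakes, the expected number of mistakes of the algorithm is at most $(1+\ve)\mu+\ve^{-1}\ln(1/\pi)$.

Set $\mu=(2\nu+N_0)/(1-2\ve)+1$. If~\eqref{e:ready} never holds, expert $0$ makes at most $\mu$ mistakes.
Otherwise let $i$ be the first index at which it holds. Then
\[
i\le\frac{2\nu_{i-1}+N_0}{1-2\ve}+1\le\mu~.
\]
The expert that switches to $f$ at this point makes at most $i+\nu-\nu_{i-1}\le\mu$ mistakes. In both
cases, the expected number of mistakes of the algorithm is at most
\[
(1+\ve)\mu+\ve^{-1}\ln\bigl(2\Lambda\mu(\mu+1)\bigr)\le(1+2\ve)\mu+\ve^{-1}\ln\Lambda+\cO_\ve(1)~.
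\]
It remains to choose $\ve$ so that $2(1+2\ve)/(1-2\ve)\le2+\ve'$.

Finally, the proofs of Theorem~\ref{t:complete} and Corollary~\ref{c:owf} use only~\eqref{e:sim}, the
efficient class learnability of the concepts, and the fact that a uniform key is good with probability at
least $1-2^{-k}$. All three hold here.
\end{proof}

\end{document}
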